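\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ol}{\overline}
\newcommand{\dist}{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Approachability in Unknown Games: \\ A Proof by One Telescoping Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an unknown game, a decision-maker faces arbitrary vector payoffs and wants her average payoff to be close to a set that is determined only in hindsight. Mannor, Perchet and Stoltz showed that regret minimization in blocks reaches, at rate $T^{-1/4}$, the target built on any response function. We give a half-page proof of their theorem, for the same strategy and under the same assumptions. The idea is that the squared discrepancy, divided by the index of the block, grows over each block by at most a constant per round. Summing this inequality replaces the original induction, its nonlinear recursion, the lemma that solves the recursion, and the separate treatment of the first and last blocks. The resulting bound is slightly sharper. We also restore a scale factor missing from the printed statement and show that it is necessary.
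\end{abstract}

\section{Introduction}

In the approachability problem of \citet{Bla56}, a player who knows a vector-valued game steers her average payoff toward a set fixed in advance. \citet{MPS} remove both pieces of knowledge. Their payoffs are arbitrary vectors of unknown magnitude, and their target is an expansion of a base set whose radius depends on what the opponent has played. Their main theorem states that one explicit strategy achieves a whole family of such targets. Their results on global costs and on sample path constraints are corollaries of it.

\paragraph{The obstacle.}
The strategy keeps track of a discrepancy $\delta_n$ between the payoffs obtained and the payoffs aimed for. During block $n$, it minimizes a scalar regret in the direction $\delta_n$. Blackwell's argument would apply if the next increment had a nonpositive inner product with $\delta_n$. This holds only up to the regret, which is proportional to $\|\delta_n\|_2$, the very quantity to be bounded. The original proof breaks this circle by building a deterministic majorant of $\|\delta_n\|_2^2$ through a nonlinear recursion, and then estimating this majorant in a separate lemma.

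\paragraph{A way around it.}
We follow $\|\delta_n\|_2^2/n$ instead. Lowering the weight from $1/n$ to $1/(n+1)$ creates a negative term that is quadratic in $\|\delta_n\|_2$. This term absorbs the dependence of the regret on $\|\delta_n\|_2$, however large that norm is. No prior bound on the discrepancy is needed, and what remains telescopes.

\paragraph{Short literature review.}
The strategy, the comparison point $c_T$, and the reading of an inner product as a regret in~\eqref{eq:block} all come from \citet{MPS}; our contribution is the way the blocks are summed. Expanding a squared norm goes back to \citet{Bla56}. Steering by the gap to response-based target points appears in \citet{BS}, and \citet{AFFT} obtain the rate $T^{-1/4}$ for a weaker aim. The closest later work is by \citet{MMOSZ}, who choose the directions with a second online learner, in the spirit of \citet{ABH}. Decreasing weights are a familiar device in online learning (see, e.g., \citealp{Ora}). In particular, \citet[Theorem~2.7]{KWZ} run Blackwell's argument with nonincreasing norms. They discard the decrease of the norm, whereas we use it to pay for the regret.

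\paragraph{Outline.}
Section~\ref{sec:setup} recalls the problem. Section~\ref{sec:main} contains the strategy, the theorem and its entire proof. Section~\ref{sec:disc} compares this proof with earlier ones and discusses the form of the bound.

\section{Setting, notation, and target}
\label{sec:setup}

\paragraph{The game.}
Let $\cA = \{1,\ldots,A\}$ with $A \geq 2$, and let $\Delta(\cA)$ be the set of probability vectors on $\cA$. Let $\cK \subset (\R^d)^{\cA}$ be convex and bounded. At round $t$, the decision-maker picks $x_t \in \Delta(\cA)$ and the opponent picks $m_t = (m_{t,a})_{a \in \cA} \in \cK$, which is then revealed. We write
\[
x \odot m = \sum_{a \in \cA} x_a m_a\,, \qquad
\ol{r}_T = \frac{1}{T}\sum_{t=1}^T x_t \odot m_t\,, \qquad
\ol{m}_T = \frac{1}{T}\sum_{t=1}^T m_t\,,
\]
and use the same product $\odot$ when $x$ is any vector of $\R^{\cA}$ or the $m_a$ are scalars. The scale of the game is
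\[
B = \sup_{m \in \cK} \, \max_{a \in \cA} \|m_a\|_2\,.
\]
The decision-maker knows neither $\cK$, nor $B$, nor the number of rounds.

\paragraph{The target.}
Fix a nonempty closed set $\cC \subset \R^d$ and $0 < p \leq \infty$. Let $\dist_p$ be the $\ell_p$--distance, and let $\cC_\alpha = \{c \in \R^d : \dist_p(c,\cC) \leq \alpha\}$. A response function is an arbitrary map $\Psi : \cK \to \Delta(\cA)$. Its target function is
\begin{equation}
\label{eq:phi}
\varphi^\Psi(m) = \sup \left\{ \dist_p\Biggl( \sum_i \lambda_i \, \Psi(m_i) \odot m_i, \ \cC \Biggr) : \ \sum_i \lambda_i m_i = m \right\},
\end{equation}
where the supremum runs over the ways of writing $m$ as a finite convex combination of points of $\cK$. The aim is to bring $\ol{r}_T$ close to $\cC_{\varphi^\Psi(\ol{m}_T)}$.

\section{Regret minimization in blocks, by a telescoping sum}

\subsection{The strategy and its analysis}
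\label{sec:main}

The strategy takes as a parameter a scalar regret minimizer $\cR$. We make the same hypothesis on it as \citet{MPS}. (Appendix~\ref{sec:app} exhibits such an $\cR$; it plays no role in the proof of the theorem.)

\begin{assumption}
\label{ass:R}
Given past payoffs $g_1,\ldots,g_{t-1} \in \R^{\cA}$ and nothing else, $\cR$ outputs $u_t \in \Delta(\cA)$. For all $b \geq 0$, all $\ell \geq 1$ and all $g_1,\ldots,g_\ell \in [-b,b]^{\cA}$,
\[
\max_{u \in \Delta(\cA)} \, \sum_{t=1}^{\ell} (u - u_t) \odot g_t \leq 4b\sqrt{\ell \ln A}\,.
\]
\end{assumption}

\begin{figure}[ht]
\centering
\begin{minipage}{0.94\textwidth}
\rule{\linewidth}{.5pt}
\small
\emph{Parameters}: a regret minimizer $\cR$ and a response function $\Psi$ \smallskip \\
\emph{Initialization}: $\delta_1 = 0 \in \R^d$ \smallskip \\
\emph{For} $n = 1,2,\ldots$, block $n$ consists of the next $n$ rounds:
\begin{enumerate}
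\item restart $\cR$;
\item at each round $t$ of the block, play the output $x_t$ of $\cR$, observe $m_t$, and give $\cR$ the payoffs $g_{t,a} = -\langle \delta_n, m_{t,a} \rangle$, for $a \in \cA$;
\item at the end of the block, compute the average $\ol{m}^{(n)}$ of its vectors $m_t$ and set
\[
\delta_{n+1} = \delta_n + \sum_{t \text{ in block } n} \Bigl( x_t - \Psi\bigl(\ol{m}^{(n)}\bigr) \Bigr) \odot m_t\,.
\]
\end{enumerate}
\rule{\linewidth}{.5pt}
\end{minipage}
\caption{\label{fig:strat} The strategy of \citet{MPS}.}
\end{figure}

\begin{theorem}
\label{th:main}
Let $\cR$ satisfy Assumption~\ref{ass:R} and let $\Psi$ be any response function. Whatever the opponent does, the strategy of Figure~\ref{fig:strat} guarantees that for every $T \geq 1$, some point $c_T \in \cC_{\varphi^\Psi(\ol{m}_T)}$ satisfies
\begin{equation}
\label{eq:main}
\|\ol{r}_T - c_T\|_2 \ \leq \ B\sqrt{48 \ln A + 12} \ T^{-1/4} \ \leq \ 10\,B\,T^{-1/4} \ln A\,.
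\end{equation}
Consequently, if $\|\cdot\|_p \leq \kappa_p \|\cdot\|_2$, then $\dist_p\bigl(\ol{r}_T, \, \cC_{\varphi^\Psi(\ol{m}_T)}\bigr)$ is at most $\kappa_p$ times these bounds.
\end{theorem}

\begin{remark}
\label{rk:printed}
The bound printed in \citet[Section~5.1]{MPS} is
\begin{equation}
\label{eq:printed}
10\,T^{-1/4}\ln A + 3B_{2,\max}\,T^{-1/2}\,, \qquad \text{where} \quad B_{2,\max} = \sup_{m \in \cK}\|m\|_2 \geq B\,.
\end{equation}
Its first term lacks a factor $B_{2,\max}$, which their computation carries until its last line. Without this factor the statement is false at large scales; see Section~\ref{sec:scale}. Theorem~\ref{th:main} implies the corrected statement in all cases, with no need for the second term. It implies~\eqref{eq:printed} as printed whenever $B \leq 1$.
\end{remark}

\paragraph{Comments on the result.}
As in the original, the guarantee is deterministic, holds at all times, and does not depend on $d$. The set $\cC$ may be nonconvex, and $\Psi$ and $\varphi^\Psi$ may be discontinuous. The point $c_T$ constructed below is also the original one.

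\begin{proof}
Stop the game after round $T$, and say that this round lies in block $N$. For $n \leq N$, let $I_n$ be the set of rounds played in block $n$, let $\ell_n \leq n$ be their number, and let $\ol{m}^{(n)} \in \cK$ be the average of the $m_t$ over $I_n$. Put
\[
c_T = \sum_{n=1}^N \frac{\ell_n}{T}\, \Psi\bigl(\ol{m}^{(n)}\bigr) \odot \ol{m}^{(n)}
\qquad \text{and} \qquad
z_n = \sum_{t \in I_n} \Bigl( x_t - \Psi\bigl(\ol{m}^{(n)}\bigr) \Bigr) \odot m_t\,.
\]
Since $\ol{m}_T = \sum_n (\ell_n/T)\,\ol{m}^{(n)}$, definition~\eqref{eq:phi} gives $c_T \in \cC_{\varphi^\Psi(\ol{m}_T)}$. The strategy sets $\delta_{n+1} = \delta_n + z_n$ for $n < N$. We define $\delta_{N+1}$ by the same formula, so that $\delta_{N+1} = T(\ol{r}_T - c_T)$.

The payoffs given to $\cR$ in block $n$ are at most $B\|\delta_n\|_2$ in absolute value. Assumption~\ref{ass:R} thus yields
\begin{equation}
\label{eq:block}
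\langle \delta_n, z_n \rangle = \sum_{t \in I_n} \Bigl( \Psi\bigl(\ol{m}^{(n)}\bigr) - x_t \Bigr) \odot g_t \ \leq \ \|\delta_n\|_2 \cdot 4B\sqrt{\ell_n \ln A}\,.
\end{equation}
We expand $\|\delta_n + z_n\|_2^2$, apply $2vw \leq v^2/n + nw^2$ to the product in~\eqref{eq:block}, and use $\|z_n\|_2^2 \leq (2B\ell_n)^2 \leq 4B^2 n\ell_n$. This gives
\[
\|\delta_{n+1}\|_2^2 \leq \Bigl(1 + \frac{1}{n}\Bigr) \|\delta_n\|_2^2 + (16\ln A + 4)\,B^2\, n\ell_n\,,
\]
and, after division by $n+1$,
\begin{equation}
\label{eq:key}
\frac{\|\delta_{n+1}\|_2^2}{n+1} - \frac{\|\delta_n\|_2^2}{n} \ \leq \ (16\ln A + 4)\,B^2\,\ell_n\,.
\end{equation}
We sum over $n \leq N$. As $\delta_1 = 0$ and $\ell_1 + \cdots + \ell_N = T$,
\[
\|\ol{r}_T - c_T\|_2^2 = \frac{\|\delta_{N+1}\|_2^2}{T^2} \leq (16\ln A + 4)\,B^2\,\frac{N+1}{T}\,.
\]
Finally, $T \geq 1 + N(N-1)/2 \geq N^2/4$, so $N+1 \leq 3\sqrt{T}$. This proves the first inequality in~\eqref{eq:main}. The second holds because $48y + 12 \leq 100y^2$ for $y \geq 2/3$, and $\ln A \geq \ln 2 > 2/3$.
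\end{proof}

\subsection{Discussion}
\label{sec:disc}

The proof is complete at this point. The comments below place it in the literature and justify Remark~\ref{rk:printed}.

\subsubsection{Which steps of the original proof have disappeared?}

\citet{MPS} first prove by induction that $\|\delta_{n+1}\|_2^2 \leq \beta(n)$, where $\beta(1)$ comes from a direct estimate on the first block and
\[
\beta(n+1) = \beta(n) + 8B_{2,\max}\sqrt{\beta(n)\,(n+1)\ln A} + 4B_{2,\max}^2(n+1)^2\,.
\]
A second induction, in their Appendix~C.2, verifies a cubic upper bound on $\beta$. They then split off the unfinished block and bound it separately, which produces the term in $T^{-1/2}$.

Inequality~\eqref{eq:key} replaces all of these steps. It holds whatever the value of $\delta_n$, so there is no majorant to construct and no growth rate to guess. It is linear in the number $\ell_n$ of rounds played, so the first block and the unfinished block are treated like the others. It also explains the rate: the squared error is at most of the order of the number of blocks divided by the number of rounds.

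\subsubsection{Is the factor $B$ needed? Could this strategy converge faster?}
\label{sec:scale}

One example addresses both questions. Take $A = 2$, any deterministic $\cR$, and
\[
T = N(N+1)/2\,, \qquad d = N\,, \qquad \cC = \{0\}\,.
\]
If $\cR$ receives only zero payoffs, the strategy plays a fixed sequence of mixed actions. Over $T$ rounds, this sequence gives total weight at least $T/2$ to some action $a$. Call the other action $a'$. Let $\cK = \{m : m_{a'} = 0, \ \|m_a\|_2 \leq B\}$, and let $\Psi$ always put mass one on $a'$. Then $B_{2,\max} = B$ and $\varphi^\Psi \equiv 0$, so the only possible choice of $c_T$ is $0$.

In block $n$, the opponent plays $m_{t,a} = Be_n$, where $e_1,\ldots,e_N$ is the canonical basis. Since $\delta_n$ lies in the span of $e_1,\ldots,e_{n-1}$, the payoffs given to $\cR$ are indeed all zero. The $N$ coordinates of $\ol{r}_T$ therefore add up to at least $B/2$, and by the Cauchy--Schwarz inequality,
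\[
\|\ol{r}_T - c_T\|_2 \ \geq \ \frac{B}{2\sqrt{N}} \ \geq \ \frac{B}{2\,(2T)^{1/4}}\,.
\]
Thus no dimension-free bound for this strategy can improve on the order $B\,T^{-1/4}$. Moreover, for $N = 72$ we have $T > 36N$, that is, $1/(2\sqrt{N}) > 3/\sqrt{T}$. The left-hand side then exceeds~\eqref{eq:printed} once $B$ is large enough.

\subsubsection{Longer blocks for a better dependence on $A$}

The constant $16\ln A + 4$ in~\eqref{eq:key} is the sum of a regret term and a block-length term, and the two can be balanced. Give block $n$ the length $Ln$, where $L = \lceil 4\ln A \rceil$. Then $\|z_n\|_2^2 \leq 4B^2 Ln\ell_n$, and the same proof yields $\|\ol{r}_T - c_T\|_2^2 \leq 8LB^2(N+1)/T$. Since $T \geq L(N-1)^2/2$, we have $N+1 \leq 2 + \sqrt{2T/L} \leq 4\sqrt{T/L}$ for $T \geq L$. Hence
\[
\|\ol{r}_T - c_T\|_2 \leq 6B \left( \frac{\lceil 4\ln A \rceil}{T} \right)^{1/4}.
\]
This also holds for $T < L$, because the left-hand side never exceeds $2B$. The dependence on $A$ improves from $\sqrt{\ln A}$ to $(\ln A)^{1/4}$, still without knowledge of $\cK$, $B$ or $T$.

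\subsubsection{On the related framework of \citet{MMOSZ}}

These authors study opportunistic approachability. They obtain the rate $T^{-1/4}$ efficiently, and the rate $T^{-1/3}$ at a higher computational cost. Their framework also restarts an inner learner in each epoch, but the directions come from an outer online convex optimization algorithm on the unit ball. It therefore rests on two regret guarantees, and it is set up for normalized payoffs and a known horizon. The proof of Theorem~\ref{th:main} uses only the regret guarantee that is among its hypotheses, and it applies to the strategy of Figure~\ref{fig:strat} unchanged.

\appendix

\section{A regret minimizer satisfying Assumption~\ref{ass:R}}
\label{sec:app}

Assumption~\ref{ass:R} is a hypothesis of the theorem, here as in \citet{MPS}, who refer to the literature for examples. For completeness, we check that a deterministic algorithm meets it with the constant $4$ for every $A \geq 2$. The algorithm is AdaHedge \citep{dR} with a different tuning constant, and the argument is the standard one (see also \citealp{Ora}).

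Let $G_t = g_1 + \cdots + g_t$, with $G_0 = 0$. For $G \in \R^{\cA}$ and $\lambda > 0$, set
\[
F_\lambda(G) = \lambda \ln\Biggl( \frac{1}{A}\sum_{a \in \cA} e^{G_a/\lambda} \Biggr)
\qquad \text{and} \qquad F_0(G) = \max_{a \in \cA} G_a\,.
\]
Then $F_\lambda \geq F_0 - \lambda\ln A$, and $F_\lambda$ is nonincreasing in $\lambda$ by the power mean inequality. Start from $H_0 = 0$. At round $t$, let $\lambda_t = H_{t-1}/(4\ln A)$ and take $u_{t,a}$ proportional to $\exp(G_{t-1,a}/\lambda_t)$. If $\lambda_t = 0$, put all the mass on the first maximizer of $G_{t-1}$. Then set
\[
h_t = F_{\lambda_t}(G_t) - F_{\lambda_t}(G_{t-1}) - u_t \odot g_t
\qquad \text{and} \qquad H_t = H_{t-1} + h_t\,.
\]

We claim that $0 \leq h_t \leq 2b$ and $\lambda_t h_t \leq b^2/2$. This is immediate if $\lambda_t = 0$. Otherwise $h_t = \lambda_t \ln \mathbb{E}\, e^{(X - \mathbb{E}X)/\lambda_t}$, where $X$ equals $g_{t,a}$ with probability $u_{t,a}$. The claim then follows from Jensen's inequality, from $X - \mathbb{E}X \leq 2b$, and from Hoeffding's lemma, which states that $\ln \mathbb{E}\, e^{s(X - \mathbb{E}X)} \leq s^2b^2/2$ when $|X| \leq b$ \citep[Lemma~A.1]{CL}. Hence $(\lambda_t)$ is nondecreasing and
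\[
H_t^2 - H_{t-1}^2 = 8(\ln A)\,\lambda_t h_t + h_t^2 \leq 4b^2(1 + \ln A)\,.
\]
Summing the definition of $h_t$ and using $F_{\lambda_{t+1}}(G_t) \leq F_{\lambda_t}(G_t)$ gives $F_{\lambda_\ell}(G_\ell) - \sum_{t \leq \ell} u_t \odot g_t \leq H_\ell$. The regret after $\ell$ rounds is therefore at most
\[
H_\ell + \lambda_\ell \ln A \ \leq \ \frac{5}{4} H_\ell \ \leq \ \frac{5}{2}\, b\sqrt{\ell\,(1 + \ln A)} \ \leq \ 4b\sqrt{\ell \ln A}\,,
\]
where the last step uses $\ln A \geq \ln 2 > 25/39$.

\end{document}
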